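# Controlled Markov chains with constraints: a proof by counting equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Borkar's theorem on ergodic control under $m$ ergodic constraints. The state space is countable, the action space is compact, the transition probabilities and nonnegative costs are continuous, and the chain is irreducible under every stationary randomized strategy. If the problem is feasible with finite value and the costs penalize instability, then some optimal stable stationary strategy uses at most $m$ actions more than a deterministic one. In particular, it randomizes at no more than $m$ states. The proof splits an optimal occupation measure according to the last visit to a finite set and counts linear equations. The original hypothesis of stability under local perturbation is not needed.

**Keywords.** Constrained Markov decision processes; ergodic occupation measures; number of randomizations; last-exit decomposition.

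## 1. Introduction

Borkar (1990) showed that an ergodic control problem on a countable state space, with $m$ constraints and costs that penalize instability, has an optimal strategy which randomizes at no more than $m$ states. The finite case is due to Ross (1989). [See Beutler & Ross (1985) and Sennott (1993) for a single constraint, Borkar (1994, 2002) for later treatments of the ergodic problem, and Feinberg & Shwartz (1996) and Lee *et al* (2014) for discounted costs.] Here we prove the countable case in nearly the same way as the finite one.

With $s$ states and finitely many actions, the problem is a linear program. It has $s-1$ independent balance equations, one normalization and $m$ constraints, so a basic solution charges at most $s+m$ state-action pairs. Each state takes up one pair, which leaves $m$ for randomization. When $s$ is infinite this count says nothing.

Borkar (1990) therefore takes another route. He shows that the extreme occupation measures come from deterministic strategies, compactifies the state space, and applies the theorems of Choquet and Dubins (1962) to write an optimum as a mixture of such measures. He then converts the mixture into a strategy with few randomizations by means of an infinite sequence of one-state changes, and ends with an induction on $m$. To our knowledge, the later proofs for general $m$ in this setting also pass through a mixture of deterministic strategies.

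We show that the finite count remains valid on *every finite set $F$ of states*. An occupation measure can be cut into pieces, each of which already satisfies the balance equations outside $F$. Reweighting the pieces is then subject to only $|F|+m$ equations. This replaces all the steps just listed and treats all $m$ at once. It also avoids checking that a modified strategy is stable, which is where the original proof needs an extra hypothesis. The only result used from convexity theory is that a nonempty compact convex set has an extreme point.

The ingredients have earlier sources. The count is the linear programming argument of Ross (1989). The pieces come from the classical last-exit decomposition (Chung 1967), a counterpart of the familiar device of watching a chain only on a subset of its states. The existence proof in §3 condenses the escape-of-mass argument of Borkar (1990). Two-sided perturbation of an extreme point is also standard. For absorbing models, Dufour & Prieto-Rumeau (2025) describe the admissible perturbations as dominated invariant signed measures. For nonstationary total-reward models, López-Caro *et al* (2026), who build on Borkar's work, bound the number of randomizations by the dimension of a space of perturbations, after first obtaining a decomposition of Dubins type. Our contribution is the direct reduction of the ergodic problem to the finite count.

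The problem is stated in §2. Section 3 contains the decomposition and the existence of an optimum. Section 4 proves the theorem and corrects a misprint in its original statement.

## 2. Notation and statement of the problem

Let $S=\{1,2,\dots\}$ be the state space, $D$ a compact metric space of actions, and $E=S\times D$. Action $u$ at state $i$ sends the chain to $j$ with probability $p(i,j,u)$, which is continuous in $u$. For a Polish space $Y$, let $P(Y)$ be the set of probability measures on $Y$, with the metrizable topology of weak convergence.

A stationary randomized strategy (SRS) is a family $\Phi=(\phi_i)_{i\in S}$ in $P(D)$: at each visit to $i$, an action is drawn afresh from $\phi_i$. The resulting chain has transition probabilities $\int p(i,j,u)\,\phi_i(du)$. We assume that it is irreducible for every SRS. Call $\Phi$ *stable* if the chain is positive recurrent. It then has a unique invariant probability $\pi[\Phi]$, which charges every state. Its *ergodic occupation measure* $\hat\pi[\Phi]\in P(E)$ is given by
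$$\hat\pi[\Phi](\{i\}\times B)=\pi[\Phi](i)\,\phi_i(B).$$
Let $G$ be the set of these measures.

For a finite signed measure $\nu$ on $E$ and $j\in S$, write
$$\nu(j)=\nu(\{j\}\times D),\qquad \nu p(j)=\int p(\cdot,j,\cdot)\,d\nu .$$
Say that $\nu$ is *balanced at $j$* if $\nu(j)=\nu p(j)$. Since $\sum_j p(i,j,u)=1$, we always have
$$\sum_j\nu(j)=\nu(E)=\sum_j\nu p(j), \tag{1}$$
and both series converge absolutely.

The set $G$ consists exactly of the $\mu\in P(E)$ that are balanced at every state. To see this, write $\mu(\{i\}\times B)=\mu(i)\phi_i(B)$, with $\phi_i$ arbitrary if $\mu(i)=0$. Balance says that $(\mu(i))_{i\in S}$ is an invariant probability under $\Phi=(\phi_i)$. For an irreducible chain, this means that $\Phi$ is stable and $\mu=\hat\pi[\Phi]$.

Fix continuous costs $k_0,\dots,k_m:E\to[0,\infty)$ and bounds $\alpha_1,\dots,\alpha_m>0$. Put
$$H=\Big\{\mu\in G:\int k_l\,d\mu\le\alpha_l,\ 1\le l\le m\Big\},\qquad \alpha_0=\inf_{\mu\in H}\int k_0\,d\mu .$$
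We assume that $H$ is nonempty, that $\alpha_0<\infty$, and that the costs penalize instability in the sense that
$$\liminf_{i\to\infty}\ \inf_{u}k_l(i,u)>\alpha_l,\qquad 0\le l\le m. \tag{2}$$
Let $M=\{\mu\in H:\int k_0\,d\mu=\alpha_0\}$. A stable SRS $\Phi$ is *optimal* if $\hat\pi[\Phi]\in M$.

These are the hypotheses of Borkar (1990) with one omission. We do not assume 'stability under local perturbation', which requires a stable SRS to remain stable when it is changed at finitely many states.

## 3. Preliminaries

We begin with the decomposition. Write $\mu|_A$ for the measure $\mu(\,\cdot\cap A)$.

**Lemma 3.1.** *Let $\mu\in G$ and $F\subset S$, and let $A_1,\dots,A_N$ be disjoint Borel subsets of $F\times D$. There are nonnegative measures $\nu_1,\dots,\nu_N$ on $E$ such that*

*(i) $\nu_1+\dots+\nu_N\le\mu$;*

*(ii) $\nu_a$ agrees with $\mu|_{A_a}$ on $F\times D$;*

*(iii) $\nu_a$ is balanced at every state outside $F$.*

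*Proof.* Let $\mu=\hat\pi[\Phi]$. For a finite nonnegative measure $\nu$ on $E$, define $T\nu$ by
$$T\nu(\{j\}\times B)=\begin{cases}\nu p(j)\,\phi_j(B), & j\notin F,\\ 0, & j\in F.\end{cases}$$
Thus $T$ moves mass one step forward and discards what lands in $F$. It preserves order and countable sums. Set
$$\nu_a=\sum_{n\ge0}T^n(\mu|_{A_a}).$$
Since $\mu$ is balanced, $\mu=\mu|_{F\times D}+T\mu$. Iteration gives $\mu\ge\sum_{n\ge0}T^n(\mu|_{F\times D})$, which implies (i). Also
$$\nu_a=\mu|_{A_a}+T\nu_a .$$
On $F\times D$ this identity is (ii). On $\{j\}\times D$ with $j\notin F$ it gives $\nu_a(j)=\nu_a p(j)$, which is (iii). QED

For the stationary state-action process, $\nu_a$ is the part of $\mu$ on which the most recent visit to $F\times D$ took place in $A_a$.

**Theorem 3.1.** *Under the assumptions of §2, $M$ is a nonempty compact convex subset of $P(E)$.*

*Proof.* The conditions defining $M$ are linear, so $M$ is convex. For the other two claims, it suffices to show that any sequence $\mu_n\in H$ with $\int k_0\,d\mu_n\to\alpha_0$ has a subsequence converging to a point of $M$.

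Each set $\{i\}\times D$ is compact. Passing to a diagonal subsequence, we obtain a measure $\mu$ of mass $\delta\le1$ such that $\mu_n\to\mu$ weakly on each of these sets. Let $f$ be continuous on $E$, with $f(i,\cdot)\ge0$ for all but finitely many $i$. Fatou's lemma for the sum over $i$ gives
$$\int f\,d\mu\le\liminf_{n\to\infty}\int f\,d\mu_n . \tag{3}$$

Taking $f=p(\cdot,j,\cdot)$, we get $\mu p(j)\le\mu(j)$ for every $j$. By (1) these are all equalities, so $\mu$ is balanced everywhere. By (2) we may also take $f=k_l-\alpha_l$ for $l\ge1$, and $f=k_0-\alpha_0-\varepsilon$ for a small $\varepsilon>0$. These choices give
$$\int k_l\,d\mu\le\delta\alpha_l\quad(1\le l\le m),\qquad \int k_0\,d\mu\le\delta\alpha_0-(1-\delta)\varepsilon . \tag{4}$$
The last inequality excludes $\delta=0$. Hence $\mu/\delta\in H$, and so $\int k_0\,d\mu\ge\delta\alpha_0$. Comparison with (4) shows that $\delta=1$ and $\mu\in M$.

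Finally, for bounded continuous $g$, (3) with $f=\|g\|_\infty\pm g$ gives $\int g\,d\mu_n\to\int g\,d\mu$. QED

## 4. Proof of the main result

**Theorem 4.1.** *Under the assumptions of §2, there is an optimal stable SRS $\Phi=(\phi_i)$ such that each $\phi_i$ is a convex combination of $r_i\ge1$ Dirac measures, where*
$$\sum_{i\in S}(r_i-1)\le m. \tag{5}$$
*In particular, $\phi_i$ is a Dirac measure except at $m$ or fewer states.*

*Proof.* By the Krein–Milman theorem (Rudin 1991), a nonempty compact convex set in a Hausdorff locally convex space has an extreme point. Apply this to $M$ in the space of finite signed measures on $E$, with the topology induced by the bounded continuous functions. Let $\mu=\hat\pi[\Phi]$ be an extreme point of $M$.

Let $F\subset S$ be finite and nonempty, and let $A_1,\dots,A_N$ be disjoint Borel subsets of $F\times D$ of positive $\mu$-measure. We claim that
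$$N\le|F|+m. \tag{6}$$

Take $\nu_1,\dots,\nu_N$ from lemma 3.1 and fix $i_0\in F$. For real $t_1,\dots,t_N$, put $\sigma=\sum_a t_a\nu_a$, and impose the conditions
$$\sigma(j)=\sigma p(j)\quad(j\in F\setminus\{i_0\}),\qquad \sigma(E)=0,\qquad \int k_l\,d\sigma=0\quad(1\le l\le m). \tag{7}$$
Since $\nu_a\le\mu$, all of $k_0,\dots,k_m$ are $\nu_a$-integrable. So (7) is a system of $|F|+m$ homogeneous linear equations in $N$ unknowns.

If (6) fails, the system has a nonzero solution, which we scale so that all $|t_a|\le1$. The corresponding $\sigma$ has three properties.

- By (i), $\mu\pm\sigma\ge\mu-\sum_a\nu_a\ge0$.
- By (ii), $\sigma(A_a)=t_a\,\mu(A_a)$ for each $a$, so $\sigma\ne0$.
- By (iii) and (7), $\sigma$ is balanced at every state other than $i_0$. By (1), it is then balanced at $i_0$ too.

Together with (7), these show that $\mu+\sigma$ and $\mu-\sigma$ are distinct elements of $H$. Their costs are $\alpha_0\pm\int k_0\,d\sigma$. Neither cost can be below $\alpha_0$, so both equal $\alpha_0$. Thus $\mu$ is the midpoint of two distinct points of $M$. This contradiction proves (6).

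Now let $r_i\in\{1,2,\dots,\infty\}$ be the number of points in the support of $\phi_i$. Take finitely many distinct points $(i,u)$ with $i\in F$ and $u\in\operatorname{supp}\phi_i$. They have disjoint open neighbourhoods in $F\times D$, and these have positive $\mu$-measure because $\mu(i)>0$. So (6) gives $\sum_{i\in F}r_i\le|F|+m$, that is,
$$\sum_{i\in F}(r_i-1)\le m .$$
Letting $F$ increase to $S$ gives (5). Each $\phi_i$ is carried by its support, and is therefore a convex combination of $r_i$ Dirac measures. QED

*Remark.* In theorem 4.1 of Borkar (1990), the bound is printed as $\sum r_i\le m$, the sum being over the states with $r_i\ge2$. Read literally, this would forbid all randomization when $m=1$, whereas the proof given there produces one state with two actions. The intended bound is (5). The following example shows, for every $m\ge1$, that the printed bound fails and that (5) cannot be improved.

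Let $D=\{0,1,\dots,m\}$ and $p(i,j,u)=2^{-j}$, and put
$$k_l(i,u)=i+I\{i=1,\ u=l\}\quad(0\le l\le m),\qquad \alpha_l=2+\frac{1}{2(m+1)}\quad(1\le l\le m).$$
Every SRS is irreducible and stable, with $\pi[\Phi](i)=2^{-i}$ and
$$\int k_l\,d\hat\pi[\Phi]=2+\tfrac12\,\phi_1(\{l\}).$$
All the hypotheses of Borkar (1990) hold. The problem is to minimize $\phi_1(\{0\})$ subject to $\phi_1(\{l\})\le1/(m+1)$ for $1\le l\le m$. Hence every optimal strategy has $\phi_1$ uniform on $D$, so that $r_1=m+1$.
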